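# When Can Discussion Beat Voting? Amplification Thresholds for Context-Limited Hierarchies with Noisy Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy of majority votes amplifies weak signal exactly when its per-layer gain $\alpha$ exceeds one (Liu, Kong and Pei, 2026). Agents can do much more than vote, so this boundary might only reflect a weak protocol. We study all protocols on trees for a binary task, where each agent reads at most $W$ one-bit tokens from its children and each token is independently corrupted, with fidelity $\gamma$. Messages may carry anything, exchanges may take many rounds, and downward instructions are free and noiseless.

The answer depends on how the context window is allocated. Suppose an agent reserves a quota of tokens for each child before hearing from it, and $W\ge3$ is odd. If the quotas are odd, $\alpha>1$ is necessary and sufficient for amplification. For arbitrary quotas, every protocol collapses unless plain majority amplifies with $W+2$ tokens. The critical window is therefore $\pi/(2\gamma^2)+O(1)$. If agents may instead decide how long to listen while they listen, then for large $W$ a protocol that screens for confidence amplifies with a window smaller by a small constant fraction.

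The main tool is a convex-order inequality that bounds an $m$-token conversation with one agent by $m$ independent votes.

## 1 Introduction

When a voting hierarchy fails, the usual remedy is more talk. Agents report their confidence, answer follow-up questions, or revise their answers after seeing those of their peers. Each remedy uses context that could have held more votes. Whether it is worth that cost is a question about all protocols at once.

Liu, Kong and Pei (2026) analyze majority aggregation. With fan-in $b$, link fidelity $\gamma$ and shared-failure correlation $\rho$, a deep tree amplifies weak signal if and only if
$$\alpha_\rho=\gamma\big(\rho+(1-\rho)f_b'(0)\big)>1,$$
where $f_b$ is the majority map. Their conditions for budgeted synergy presuppose this inequality. They note that the threshold belongs to a particular estimator, and they leave richer messages and multi-round interaction open.

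For one-bit messages and odd fan-in, majority is known to tolerate the most noise (Hajek and Weller, 1991; Evans and Schulman, 2003). Those arguments need an agent's inputs to be independent, which fails as soon as one child sends two tokens. For longer messages, the best converse we know gives collapse when $W\gamma^2<1$ (Evans and Schulman, 1999). Majority needs $W\gamma^2\approx\pi/2$. The gap is the information lost by rounding a belief to a vote, which is what confidence reports are meant to recover.

**Reserved context: the boundary is majority's.** We show that this loss cannot be recovered on a tree with independent token noise, provided each child's quota is fixed when it is first called (Theorem 2). For odd $W\ge 3$ and odd quotas, the threshold is exactly majority's. For arbitrary quotas, giving majority two extra tokens outweighs any change of protocol. The constant $\pi/2$ also governs bounded real-valued scores under Gaussian distortion (Corollary 7).

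**On-demand context: the boundary moves.** The reservation assumption is necessary. An agent can ask a child whether it is confident, and keep listening only if it appears to be. For large $W$ this amplifies at $W\gamma^2=\pi/2-\delta$, for a small absolute constant $\delta>0$ (Theorem 8). The window remains a hard limit on every run.

**Organization.** Section 2 defines the framework. Section 3 is a one-token warm-up that includes shared failures. Sections 4 and 5 treat reserved and on-demand context. Section 6 discusses prior work and limitations. The appendices contain the full proofs.

## 2 Framework and Protocols

### 2.1 Task and performance metric

The truth $Y$ is uniform on $\{-1,+1\}$. Agents form a finite rooted tree. Each leaf $\ell$ holds a vote $V_\ell\in\{\pm1\}$. The votes are independent given $Y$, with $\mathbb E[V_\ell\mid Y]=\mu_\ell Y$ and $0\le\mu_\ell\le\mu_0<1$. Internal agents have no evidence of their own. The root outputs $\widehat Y\in\{\pm1\}$, and its *bias* is $\mu_{\rm out}=\mathbb E[\widehat YY]$.

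### 2.2 Communication and context constraints

The root acts first. An active agent may *call* a child, sending it an arbitrary noiseless instruction. The child may make calls of its own and then returns one bit. This *token* is flipped with probability $(1-\gamma)/2$, independently of everything else, where $0<\gamma<1$.

An agent's actions may depend on all instructions and tokens it has received, on its vote if it is a leaf, and on public randomness. Rules may differ between agents. Memory and computation are unlimited. The *context window* allows each agent at most $W$ calls in total. We distinguish two ways to spend it.

- **Reserved context.** At its first call to a child, an agent announces a quota $m\ge1$, and it calls that child at most $m$ times. Its quotas sum to at most $W$. The choice of children and quotas may depend on earlier tokens, and calls may be interleaved in any order.
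- **On-demand context.** Only the total of $W$ calls is restricted.

Reserved context extends the constraint $bm\le W$ of Liu, Kong and Pei. It includes arbitrary $m$-token reports, error-correcting codes and follow-up questions. It also includes debate among siblings through their parent, who can relay its whole transcript at no cost.

A class of protocols *amplifies* if there is $\mu_*>0$ such that, for every $\mu_0\in(0,1)$, some member with all leaf biases equal to $\mu_0$ has $\mu_{\rm out}\ge\mu_*$. It has *gain at most* $\kappa$ if every member satisfies
$$\mu_{\rm out}\le\Big(\max_\ell\kappa^{\operatorname{depth}(\ell)}\Big)\log\frac1{1-\mu_0}.\tag{1}$$
The logarithm is $\mu_0+O(\mu_0^2)$, so $\kappa\le1$ rules out amplification. If $\kappa<1$, we say that the class *collapses*.

### 2.3 The majority baseline

Let $R_n$ be a sum of $n$ independent fair signs. For odd $n$, put
$$F_n=\mathbb E|R_n|=f_n'(0)=\frac{n}{2^{n-1}}\binom{n-1}{(n-1)/2}.$$
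Then $F_{n+2}=F_n\frac{n+2}{n+1}$ and $F_n^2=2n/\pi+O(1)$. Induction from $F_1=1$ gives
$$\frac{n+1}2\le F_n^2\le\frac{2n+1}3.\tag{2}$$
For odd $W\ge3$, recursive majority with $W$ one-token children amplifies if and only if $\alpha:=\gamma F_W>1$ (Liu, Kong and Pei, 2026).

### 2.4 Scores and convex order

For upper bounds we condition on the public randomness, so protocols are deterministic. For $\theta\in[-1,1]$, let the votes be independent with means $\theta\mu_\ell$. The endpoints are the laws given $Y=\pm1$. The *score* of agent $v$ is the mean-zero variable
$$S_v=\sum_{\ell\text{ in the subtree of }v}\frac{\mu_\ell V_\ell}{1+\theta\mu_\ell V_\ell}.$$
Each summand has absolute value at most $d_\theta=\mu_0/(1-|\theta|\mu_0)$. Since $\partial_\theta\mathbb E_\theta\widehat Y=\mathbb E_\theta[S_{\rm root}\widehat Y]$, we have
$$\mu_{\rm out}=\frac12\int_{-1}^1\mathbb E_\theta[S_{\rm root}\widehat Y]\,d\theta,\qquad\frac12\int_{-1}^1d_\theta\,d\theta=\log\frac1{1-\mu_0}.\tag{3}$$
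We fix $\theta$ and drop it from expectations.

Write $C_X(t)=\mathbb E(X-t)_+$. For variables with equal means, the *convex order* $X\preceq X'$ means $C_X\le C_{X'}$, or equivalently $\mathbb E|X-t|\le\mathbb E|X'-t|$ for all $t$. It is preserved by mixtures and independent sums. Taking a conditional expectation moves a variable down in this order. A mean-zero variable with values in $[-d,d]$ is $\preceq dR_1$.

## 3 One-Token Warm-up: Arbitrary Rules Under Shared Failures

Consider a full $b$-ary tree of depth $L$, with $b$ odd, in which each agent sends one token and there are no instructions. With probability $\rho$, independently at each agent, all $b$ received tokens are replaced by copies of the first. This realizes the $\rho$-shared model of Liu, Kong and Pei.

**Proposition 1 (The threshold does not depend on the aggregation rule).** *In this model, if $\alpha_\rho\le1$, every choice of aggregation rules satisfies*
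$$\mu_{\rm out}\le\alpha_\rho^L\log\frac1{1-\mu_0}.$$

*Proof.* Let $M$ be $R_1$ with probability $\rho$ and $R_b$ otherwise. Put $F=\mathbb E|M|$, so that $\alpha_\rho=\gamma F$. Since $M$ is symmetric and $|M|\ge1$, we have $\mathbb E|M-t|=F$ for $|t|\le1$.

Let $X_v$ be the conditional mean of $S_v$ given what $v$ has seen, and suppose $X_v\preceq dM$. If $v$ sends the bit $x$, then for each received value $y$,
$$
\begin{aligned}
2\Pr(y)\big(\mathbb E[S_v\mid y]-\alpha_\rho d\big)&=\mathbb E\big[(X_v-\alpha_\rho d)(1+\gamma yx)\big]\\
&\le-\alpha_\rho d+\gamma\,\mathbb E|X_v-\alpha_\rho d|\le0 .
\end{aligned}
$$
The same holds for $-S_v$, so $\mathbb E[S_v\mid y]\preceq\alpha_\rho dR_1$.

If the parent is told whether a shared failure occurred, its conditional score is either one such variable or a sum of $b$ independent ones. Hence $X_{\rm parent}\preceq\alpha_\rho dM$. At a leaf, $X_\ell\preceq d_\theta R_1\preceq(d_\theta/F)M$, because $\mathbb E[M\mid\operatorname{sgn}M]=F\operatorname{sgn}M$. Thus $\mathbb E|X_{\rm root}|\le\alpha_\rho^Ld_\theta$, and (3) finishes the proof. ∎

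The proof bounds one noisy token by one fair sign. The next section bounds $m$ dependent, adaptively chosen tokens by $m$ independent signs.

## 4 Reserved-Context Core: Arbitrary Messages and Rounds

### 4.1 Phase transition for all protocols

**Theorem 2 (Threshold under reserved context).** *Let $W\ge3$ be odd, put $F=F_W$, and consider reserved-context protocols with window $W$.*

1. *(Odd quotas.) If $\gamma F\le1$, protocols whose quotas are all odd have gain at most $1$. If $\gamma F<1$, they collapse. Hence they amplify if and only if $\alpha>1$.*
2. *(Arbitrary quotas.) If $F\operatorname{artanh}\gamma\le1$, the gain is at most $1$. If the inequality is strict, the protocols collapse.*
3. *(Per-layer gain.) For arbitrary quotas and every $\gamma$, the gain is at most*
$$\Big(F+\frac{e^{4/F}}{3F}\Big)\operatorname{artanh}\gamma .$$

For $\gamma\le1/2$, the last bound is $\alpha\,(1+O(\gamma^2+1/W))$. So with weak tokens and a large window, majority's per-layer gain is nearly optimal above the threshold too.

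**Corollary 3 (Two extra tokens).** *Let $W\ge3$ be odd. If majority with window $W+2$ does not amplify, then reserved-context protocols with window $W$ collapse. Consequently, for $\gamma\le1/2$, the least window at which reserved-context protocols amplify is within three tokens of majority's, and equals $\pi/(2\gamma^2)+O(1)$.*

**Design takeaway.** Suppose a single agent reaches bias $g(B)$ with the whole budget $B$, so that every leaf has bias at most $g(B)$. In the collapsing regime, (1) gives $\mu_{\rm out}\le\kappa\,g(B)/(1-g(B))$ for every hierarchy of positive depth. When $g(B)\le1-\kappa$, no reserved-context protocol and no allocation of compute yields budgeted synergy, whatever the single-agent scaling exponent.

### 4.2 From conversations to independent votes

An agent that answers questions has no single output distribution, so we summarize it by the most that any questioner could learn.

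A *system* is a finite probability space with a mean-zero variable $S$, on which an experimenter asks boundedly many questions. Each answer is determined by the sample point and the questions so far. The permitted questions may depend on the history, and the experimenter may stop at any time. For a history $h$ of positive probability, put $s_h=\mathbb E[S\mid h]$ and
$$C_h(t)=\max_{\text{continuations}}\mathbb E\big[(s_{\text{final history}}-t)_+\,\big|\,h\big].$$
Continuations induce only finitely many partitions of the space. So $C_h$ is convex and piecewise linear, equals $s_h-t$ far to the left, and vanishes far to the right. Hence $C_h=C_{Z_h}$ for a finitely supported variable $Z_h$ with mean $s_h$. We call $Z_h$ the *envelope* at $h$. By definition,
$$C_h(t)\ge(s_h-t)_+,\quad\text{and }C_h(t)\text{ is a supermartingale along every strategy.}\tag{4}$$

Each agent $v$ gives two kinds of system, both with $S=S_v$.

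- In the *inner system*, the experimenter takes $v$'s place and calls its children under the reservation rules. At a leaf, it reads the vote. The initial envelope is $Z_v$.
- In the *outer system*, the experimenter takes the parent's place and calls $v$ at most $m$ times through the noisy link. The initial envelope is $Z_v^{(m)}$.

Where needed, agents' rules are extended to all instruction sequences in any way that respects the quota rules. We put $a=\operatorname{artanh}\gamma$, and extend expressions such as $j\coth(aj)$ continuously to $j=0$.

**Lemma 4 (Composition).** *If $Z_u^{(m)}\preceq dR_m$ for every child $u$ of $v$ and every permitted quota $m$, then $Z_v\preceq dR_W$.*

**Lemma 5 (A conversation is bounded by independent votes).** *Let $d>0$ and suppose that*
$$\mathbb E|Z_v/d-j|\le j\coth(aj)\qquad\text{for }j=-m,-m+2,\dots,m.$$
*Then $Z_v^{(m)}\preceq dR_m$.*

**Lemma 6 (A binomial inequality).** *Let $W\ge3$ be odd and put $F=F_W$. Then:*

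1. *$\mathbb E|R_W-j|\le j\coth\big(j\operatorname{artanh}(1/F)\big)$ for odd $j$.*
2. *$\mathbb E|R_W-j|\le j\coth(j/F)$ for even $j$.*
3. *$\mathbb E|R_W-x|\le x\coth(x/F^*)$ for real $x$, where $F^*=F+e^{4/F}/(3F)$.*

**Proof sketch of Theorem 2.** Suppose each child's envelope is bounded by $W$ signs. Lemmas 6 and 5 bound an $m$-token conversation with that child by $m$ signs, scaled by $\kappa$. Lemma 4 then bounds the parent's envelope by $W$ such signs. Appendix D gives the details.

### 4.3 Graded scores

The same boundary appears for an additive-distortion channel. Let each token be a real number in $[-1,1]$, received with independent $N(0,\sigma^2)$ noise.

**Corollary 7 (Real-valued tokens).** *With these tokens, reserved-context protocols have gain at most $\sqrt{2W/\pi}/\sigma$. In particular, they do not amplify if $W\le\pi\sigma^2/2$. If $\sigma\ge1$ and $W>\pi(\sigma^2+3)/2$, then sending votes $\pm1$ and taking the sign of the received sum amplifies.*

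## 5 On-Demand Context: Moving the Phase Boundary

Under reservation, an agent that learns a child is unsure cannot reclaim that child's tokens. Allowing it to do so changes the threshold at leading order.

**Theorem 8 (Screening beats every reserved-context protocol).** *There are absolute constants $\delta>0$ and $W_0$ such that on-demand protocols amplify whenever $W\ge W_0$ and $W\gamma^2\ge\pi/2-\delta$.*

By Corollary 3, reserved-context protocols collapse at $W\gamma^2=\pi/2-\delta$ for all large $W$.

**Proof sketch.** A child holds a vote and a flag saying whether its margin exceeds the median. The parent runs a short sequential test on the flag. Only if the test is favorable does it ask repeatedly for the vote, until the posterior mean of the vote reaches $\pm z$. Fresh votes fill the rest of the window.

Repetition loses information of order $z^4/3$. Selecting a confident child gains almost $\nu^2z^4$ after paying for the test, where $\nu\approx0.593$ is the relative increase in mean margin given a positive flag. Since $\nu^2>1/3$, the trade is profitable. Appendix E gives the proof.

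**Design takeaway.** Near the threshold, and for large windows, confidence reports save a constant fraction of context only if the reader can use them to redirect its attention.

## 6 Discussion and Limitations

**Relationship to prior results.** Hajek and Weller (1991) and Evans and Schulman (2003) proved that majority's threshold is optimal for noisy formulas of odd fan-in. Mossel (1998) and Makur, Mossel and Polyanskiy (2020) prove related one-bit results. At $\rho=0$, Proposition 1 recovers that threshold for amplification. Theorem 2 extends it to nodes with many dependent outputs and to interaction. A one-pass multi-token hierarchy is a noisy circuit of fan-in $W$, so the circuit bound of Evans and Schulman (1999) applies to it. For this class, Corollary 3 replaces their constant $1$ by the optimal $\pi/2$.

Jain, Koehler, Liu and Mossel (2019) study finite messages for reconstruction on trees, and they also track the law of a score. In their model longer messages do not reduce fan-in, and the threshold approaches the Kesten–Stigum bound as the alphabet grows. Here messages compete for one window. Comparisons of debate and voting by Choi, Zhu and Li (2025), Zhu et al. (2026) and Nguyen, Gupta and Le (2026) work with specific models of agent behavior. Theorem 2 allows all rules.

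Several tools come from differential privacy. The functions $H_k$ in Appendix B are the hockey-stick divergences of composed randomized response (Kairouz, Oh and Viswanath, 2015), and their use on mixtures parallels Balle, Barthe and Gaboardi (2018). Lemma 4 is a convex-order version of concurrent composition (Lyu, 2022; Vadhan and Zhang, 2023). Kalinin and Steinberger (2024) show that a randomized sign is optimal for a single strongly private Gaussian observation. The tests in Theorem 8 are Wald's (1945). The new ingredients are the comparison with $j\coth(aj)$ in Lemma 5, its closure under aggregation in Lemma 6, and the screening protocol.

**What the theorems do not cover.** The converse assumes a tree, so siblings communicate only through their parent. It assumes independent flips or Gaussian distortion, and does not cover an arbitrary fidelity curve $\gamma(m)$. We obtain the exact threshold with shared failures only for one-token messages.

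Two questions remain open. We do not know whether $\alpha=1$ is still exact for odd $W$ when even quotas are allowed. We also do not know the optimal on-demand constant: our $\delta$ is small and has not been optimized.

## 7 Conclusion

On trees with independent token noise and reserved context, majority's phase boundary holds for all protocols, up to a few tokens of context. For large windows, allocating the same hard window on demand moves the boundary by a constant factor.

## Proof Roadmap

Appendices A, B and C prove Lemmas 4, 5 and 6. Appendix D deduces Theorem 2 and Corollaries 3 and 7. Appendix E proves Theorem 8 and is independent of the others.

## Appendix A. Proof of Lemma 4

Fix $t$ and a strategy in the inner system of $v$. A history is an intersection of events, one for each child's subtree and link. Given the history, these subtrees therefore remain independent, each conditioned on its own outer history $h_u$.

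Let $r$ be the number of unreserved tokens. Taking all summands independent, define
$$\Psi=\mathbb E\Big(\sum_{u\text{ with a quota}}Z_{h_u}+dR_r-t\Big)_+ .$$
Initially $\Psi=C_{dR_W}(t)$.

Announcing a quota $m$ for $u$ replaces a summand $dR_m$ by $Z_u^{(m)}$. By hypothesis, this does not increase $\Psi$. A call to $u$ does not increase $\Psi$ in expectation: condition on the other summands and apply (4) at the shifted threshold.

At the final history $h$, Jensen's inequality gives $\Psi\ge(s_h-t)_+$, because uncalled children have conditional mean zero. Hence $\mathbb E(s_h-t)_+\le C_{dR_W}(t)$. Maximizing over strategies proves the lemma. ∎

## Appendix B. Proof of Lemma 5

Rescale $S_v$ so that $d=1$. Put $p=(1+\gamma)/2$ and $q=1-p$, so that $p/q=e^{2a}$. For $y\in\{\pm1\}^k$ let $P_\pm(y)=\prod_i(1\pm\gamma y_i)/2$. For $A,B\ge0$ define
$$H_k(A,B)=\sum_y\big(AP_+(y)-BP_-(y)\big)_+ .$$
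This function is convex and positively homogeneous, and it satisfies
$$H_{k+1}(A,B)=H_k(pA,qB)+H_k(qA,pB),\qquad H_k(A,B)-H_k(B,A)=A-B.\tag{5}$$
We need two further properties:
$$H_k(A,B)\le H_k(A+\eta,B+\eta)\qquad\text{for }\eta\ge0,\tag{6}$$
$$H_k(rA,sB)+H_k((1-r)A,(1-s)B)\le H_{k+1}(A,B)\qquad\text{for }r,s\in[q,p].\tag{7}$$

For (6), the summands of $H_k(A,B)$ are positive on an upper level set of $\sum_i y_i$. Such a set has at least as much $P_+$-mass as $P_-$-mass.

For (7), the left side is convex in $(r,s)$, so it suffices to check the four corners. Two give $H_{k+1}(A,B)$. The other two give $H_k(A,B)$, which is no larger by subadditivity.

### B.1 Reduction to a repeated bit

We show that for every $t$,
$$C_{Z_v^{(m)}}(t)\le H_m\big(C_{Z_v}(t),\,C_{Z_v}(t)+t\big).\tag{8}$$
Fix an outer strategy. By Jensen's inequality we may assume that it makes all $m$ calls. A string $y\in\{\pm1\}^k$ of received tokens determines the instructions up to call $k+1$. Given these instructions, $v$ follows a fixed strategy in its inner system.

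Let $h_y$ be the inner history when $v$ emits its $k$th bit, taken to be empty if $k=0$. For $k<m$, let $h'_y$ be the inner history when it emits its next bit, $x_y$. Thus $h_{y+}=h_{y-}=h'_y$. Given the inner randomness, the probability of receiving $y$ is
$$w_y=\prod_{i\le k}\frac{1+\gamma y_i\,x_{y_1\dots y_{i-1}}}2,$$
which is a function of $h_y$. Using the inner system's functions $C_h$, define
$$A_y=\mathbb E\big[w_yC_{h_y}(t)\big],\qquad B_y=\mathbb E\big[w_y\big(C_{h_y}(t)-s_{h_y}+t\big)\big].$$
Define $A'_y$ and $B'_y$ in the same way, with $h'_y$ in place of $h_y$.

By (4), all integrands are nonnegative and $A'_y\le A_y$. Also
$$A_y-B_y=A'_y-B'_y=\mathbb E[w_y(S_v-t)].$$
Since $w_{y\pm}=w_y(1\pm\gamma x_y)/2$, there are $r,s\in[q,p]$ with
$$(A_{y+},B_{y+})=(rA'_y,\,sB'_y),\qquad(A_{y-},B_{y-})=((1-r)A'_y,\,(1-s)B'_y).$$
So (7) and then (6) give
$$\sum_\pm H_{m-k-1}(A_{y\pm},B_{y\pm})\le H_{m-k}(A'_y,B'_y)\le H_{m-k}(A_y,B_y).$$
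Iterating from the empty string yields
$$\mathbb E\big(\mathbb E[S_v\mid y]-t\big)_+=\sum_{y\in\{\pm1\}^m}(A_y-B_y)_+\le H_m(A_\varnothing,B_\varnothing).$$
This proves (8).

### B.2 Comparison with independent signs

Let
$$c(t)=\frac t{e^{2at}-1}=\frac{t\coth(at)-t}2,\qquad\text{so that}\qquad c(t)+t=c(-t)=e^{2at}c(t).$$
The function $c$ is convex, since $(x\coth x)''=2(x\coth x-1)/\sinh^2x\ge0$. It is also log-concave, since $1/c(t)=2a\int_0^1e^{2atu}\,du$. Hence, for $t\ge0$,
$$\frac{c(t-1)}{c(t)}\ge\frac{c(-1)}{c(0)}=\frac{2pa}\gamma\ge2p.\tag{9}$$

Put $G_k(t)=H_k(c(t),c(-t))$. We claim that
$$G_k(t)\le C_{R_k}(t)\qquad\text{for all }k\ge0\text{ and all real }t.\tag{10}$$
Both sides equal $(-t)_+$ when $k=0$. By (5), both increase by $t$ when $t$ is replaced by $-t$. So it suffices to carry out the induction step for $t\ge0$.

Write $G_k(t)=c(t)Q_k(t)$, where $Q_k(t)=H_k(1,e^{2at})$ is nonnegative and nonincreasing. By (5), $Q_{k+1}(t)=pQ_k(t-1)+qQ_k(t+1)$. Therefore
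$$
\begin{aligned}
&\tfrac12G_k(t-1)+\tfrac12G_k(t+1)-G_{k+1}(t)\\
&\qquad=\big(\tfrac12c(t-1)-pc(t)\big)Q_k(t-1)+\big(\tfrac12c(t+1)-qc(t)\big)Q_k(t+1).
\end{aligned}
$$
The first coefficient is nonnegative by (9). The two coefficients have a nonnegative sum by convexity. Since $Q_k(t-1)\ge Q_k(t+1)\ge0$, the whole expression is nonnegative. As $C_{R_{k+1}}(t)=\frac12C_{R_k}(t-1)+\frac12C_{R_k}(t+1)$, claim (10) follows.

The hypothesis of the lemma says that $C_{Z_v}(j)\le c(j)$ at each atom $j$ of $R_m$. By (8), (6) and (10), we have $C_{Z_v^{(m)}}\le C_{R_m}$ at these atoms. The inequalities at $j=\pm m$ force $|Z_v^{(m)}|\le m$, so the two functions agree outside $[-m,m]$. Between consecutive atoms, the first is convex and the second is linear. Thus the inequality holds everywhere. ∎

## Appendix C. Proof of Lemma 6

Let
$$\phi(x)=x\coth x=1+\sum_{k\ge1}\frac{2x^2}{x^2+\pi^2k^2}.$$
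The series gives $1+x^2/3-x^4/45\le\phi(x)\le1+x^2/3$.

For even $j$ we have $\mathbb E|R_W-j|=\mathbb E|R_{W+1}-j|$. So we can treat parts 1 and 2 together. Take $(n,\omega,j_0)=(W,\operatorname{artanh}(1/F),1)$ for part 1, and $(n,\omega,j_0)=(W+1,1/F,0)$ for part 2. We must show that the even function
$$D(j)=j\coth(\omega j)-\mathbb E|R_n-j|$$
is nonnegative at $j=j_0,j_0+2,\dots$. Clearly $D(j_0)=0$. Also $D(j)>0$ for $j\ge n$, and $D(j)\to0$ as $j\to\infty$.

**Step 1: $D(j_0+2)\ge0$.** We use $\Pr(R_W=1)=\Pr(R_{W+1}=0)=F/(W+1)$. In part 1,
$$\mathbb E|R_W-3|=F\Big(1+\frac4{W+1}\Big),\qquad3\coth3\omega=F\Big(1+\frac8{3F^2+1}\Big),$$
so the upper bound in (2) gives the claim.

In part 2, $\mathbb E|R_n-2|=F(1+2/n)$ and $2\coth2\omega=F\phi(2/F)$. By (2), $(2/F)^2\ge12/(2n-1)$. Since $\phi$ increases on $[0,\infty)$ and $n\ge4$,
$$\phi(2/F)\ge1+\frac4{2n-1}-\frac{16}{5(2n-1)^2}\ge1+\frac2n .$$

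This settles $W=3$, where $j_0+4\ge n$. From now on $W\ge5$. Then $F\ge15/8$, and
$$u:=2\omega\le\log(23/7)<(\sqrt2-1)\pi.\tag{11}$$

**Step 2: the second difference of $D$ is negative only on an interval.** Write $\Delta D(j)=D(j+2)-2D(j)+D(j-2)$ and $x=\omega j$. The addition formulas give $\Delta D(j)=\zeta(j)-4\Pr(R_n=j)$, where
$$\zeta(j)=\frac{\phi(x+u)-2\phi(x)+\phi(x-u)}\omega=\frac{2\sinh^2u}\omega\cdot\frac{\phi(x)-\phi(u)}{\sinh^2x-\sinh^2u}>0,$$
interpreted by continuity at $x=u$. The series for $\phi$ and the product formula for $\sinh$ give
$$\frac{\phi(x)-\phi(u)}{x^2-u^2}=\sum_{k\ge1}\frac{2\pi^2k^2}{(x^2+\pi^2k^2)(u^2+\pi^2k^2)},$$
$$\frac{\sinh^2x-\sinh^2u}{x^2-u^2}=\prod_{k\ge1}\frac{(x^2+\pi^2k^2-u^2)^2+(2\pi ku)^2}{\pi^4k^4}.$$

The sum is log-convex in $x^2$, because each term is. The function $\log(\xi^2+\beta^2)$ is concave in $\xi$ for $\xi\ge\beta>0$, and (11) gives $\pi^2k^2-u^2\ge2\pi ku$. So the product is log-concave in $x^2$. Hence $\log\zeta(j)$ is convex in $j^2$.

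On the other hand, $\log\Pr(R_n=j)$ is concave in $j^2$ for $j_0\le j\le n$. Indeed, its slope between $j^2$ and $(j+2)^2$ is
$$-\frac1{2(j+1)}\operatorname{artanh}\frac{j+1}{n+1},$$
which decreases with $j$. Therefore the lattice points $j\ge j_0$ with $\Delta D(j)<0$ form an interval $[j_1,j_2]$, possibly empty.

**Step 3: conclusion of parts 1 and 2.** By Step 1 and evenness, $\Delta D(j_0)\ge0$. So $D$ is nondecreasing from $D(j_0)=0$ up to $j_1$, or throughout if the interval is empty. From $j_2$ onward, $D$ is convex and tends to zero, so it is nonnegative. On $[j_1,j_2]$ it is concave with nonnegative endpoint values. This proves parts 1 and 2.

**Step 4: part 3.** Let $g(x)=x\coth(x/F)$ and $\psi(y)=y^2/\sinh^2y$. Then
$$\phi''(y)=\frac{2(\phi(y)-1)}{\sinh^2y}\le\frac23\psi(y),\qquad|(\log\psi)'|\le2.$$
Take an even $j$ with $x\in[j,j+2]$. By convexity and part 2, $\mathbb E|R_W-x|$ lies below the chord of $g$ on this interval. Hence
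$$\mathbb E|R_W-x|\le g(x)+\tfrac12\max_{[j,j+2]}g''\le g(x)+\frac{e^{4/F}}{3F}\psi(x/F).$$
For $K\ge F$ we have $\partial_K[x\coth(x/K)]=\psi(x/K)\ge\psi(x/F)$. So the right side is at most $x\coth(x/F^*)$. ∎

## Appendix D. Phase Transition Proofs

### D.1 Proof of Theorem 2

Suppose $\kappa>0$ satisfies
$$\mathbb E|R_W-\kappa j|\le\kappa j\coth(aj)\tag{12}$$
for every integer $|j|\le W$ having the parity of a permitted quota. If every child $u$ of $v$ has $Z_u\preceq dR_W$, then Lemma 5 gives $Z_u^{(m)}\preceq\kappa dR_m$. Lemma 4 then gives $Z_v\preceq\kappa dR_W$.

At a leaf, $Z_\ell\preceq d_\theta R_1\preceq(d_\theta/F)R_W$. Induction up the tree gives
$$\mathbb E[S_{\rm root}\widehat Y]\le\mathbb E|Z_{\rm root}|\le d_\theta\max_\ell\kappa^{\operatorname{depth}(\ell)}.$$
By (3), the gain is at most $\kappa$. It remains to choose $\kappa$.

For part 3, take $\kappa=aF^*$ and use Lemma 6(3).

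For part 1 put $\omega=\operatorname{artanh}(1/F)$, and for part 2 put $\omega=1/F$. In both cases the hypothesis is $a\le\omega$. Lemma 6 gives $\mathbb E|R_W-j|\le j\coth(\omega j)$ for all relevant $j$. For odd $j$ in part 2, this uses $1/F\le\operatorname{artanh}(1/F)$. Take
$$\kappa=\max_{j=0,1,\dots,W}\frac{\tanh(aj)}{\tanh(\omega j)},$$
where the ratio at $j=0$ is $a/\omega$. Then $\kappa\le1$, with strict inequality if $a<\omega$. Since $\mathbb E|R_W-t|$ is nondecreasing in $|t|$,
$$\mathbb E|R_W-\kappa j|\le\mathbb E|R_W-j|\le j\coth(\omega j)\le\kappa j\coth(aj).$$
This is (12). Finally, majority uses odd quotas and amplifies when $\alpha>1$. ∎

### D.2 Proof of Corollary 3

Let $\gamma\le1/F_{W+2}$. We use $\operatorname{artanh}x\le x\big(1+\frac{x^2}{3(1-x^2)}\big)$ and, from (2), $F_{W+2}^2-1\ge(W+1)/2$. These give
$$\operatorname{artanh}\gamma\le\frac1{F_{W+2}}\Big(1+\frac2{3(W+1)}\Big)<\frac1{F_W}.$$
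Theorem 2(2) gives collapse.

If $\gamma\le1/2$, the least odd window $W_{\rm maj}$ at which majority amplifies is at least $7$. Apply the first claim with $W=W_{\rm maj}-4$. The asymptotic formula follows from $F_n^2=2n/\pi+O(1)$. ∎

### D.3 Proof of Corollary 7

Fix a protocol with real tokens. Replace each token $x$ by $n$ independent bits of mean $x$, sent with fidelity $\gamma=1/(\sigma\sqrt n)$. The receiver adds an independent uniform variable on $[-1,1]$ to the received sum, and multiplies by $\sigma/\sqrt n$. By the local limit theorem, the result converges to $N(x,\sigma^2)$ in total variation, uniformly in $x\in[-1,1]$.

The protocol sends boundedly many tokens, so the bias of the binary emulation converges to its bias. The emulation has reserved context and fits in an odd window of size $nW$ or $nW+1$. The gain bound in Theorem 2(3) tends to $\sqrt{2W/\pi}/\sigma$. This proves the upper bound.

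For the voting rule, the one-layer bias map is an odd polynomial. Let $U=R_W/(\sigma\sqrt W)$, and let $\Phi$ be the normal distribution function. The slope at zero is
$$\sigma\sqrt W\,\mathbb E\big[U(2\Phi(U)-1)\big]\ge\sigma\sqrt{\frac{2W}\pi}\,\mathbb E\Big[U^2-\frac{U^4}6\Big]\ge\frac{\sqrt{2W/\pi}}\sigma\Big(1-\frac1{2\sigma^2}\Big).$$
Since $(1-x/2)^{-2}\le1+3x$ on $[0,1]$, this exceeds $1$ under the stated condition. Iterating the map raises any positive bias above a fixed constant. ∎

## Appendix E. Proof of Theorem 8

Fix $\lambda\in[1,2]$. Let $W\to\infty$ through odd values with $W\gamma^2=\lambda$. We build a two-level gadget and compute its slope at zero leaf bias. Probabilities below are taken at zero bias.

### E.1 The gadget

A *reporter* reads one token from each of $W$ leaves and forms their sum $T$. It holds a vote $\xi=\operatorname{sgn}T$ and a flag $\chi\in\{\pm1\}$. The flag is $+1$ when $|T|$ exceeds its median, and is randomized at the median so that it is fair. Then $\xi$ and $\chi$ are independent, and
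$$\mathbb E[T\mid\xi,\chi]=F_W\,\xi\,(1+\nu_W\chi),\qquad\nu_W=\mathbb E\big[|T|\chi\big]/F_W .$$
By the central limit theorem, $\nu_W\to\nu=2e^{-q_0^2/2}-1$, where $q_0=\Phi^{-1}(3/4)<0.675$. Hence $\nu>0.592$, and
$$\tfrac{39}{40}\nu^2-\tfrac13>0.\tag{13}$$

Fix a small $z>0$ and put $r=\nu z^2$. Define
$$K_0=\Big\lceil\frac{\operatorname{artanh}(r/40)}a\Big\rceil,\qquad K_1=\Big\lceil\frac{\operatorname{artanh}r}a\Big\rceil,\qquad K_2=\Big\lceil\frac{\operatorname{artanh}z}a\Big\rceil .$$
The *parent* has $W+1$ reporters available. It performs the following steps, stopping at once if it has used $W$ tokens.

1. It repeatedly asks the first reporter for $\chi$, until the sum of the received tokens hits $-K_0$ or $K_1$.
2. If the sum hit $K_1$, it repeatedly asks that reporter for $\xi$, until the sum of these new tokens hits $\pm K_2$.
3. It spends each remaining token on the vote of a fresh reporter.

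It outputs the sign of the conditional expectation of $\sum_\ell V_\ell$ given its transcript, breaking ties fairly.

The gadget is symmetric under negating all votes. So it turns leaf bias $\mu$ into a vote of bias $\Gamma(\mu)$, where $\Gamma$ is an odd polynomial.

### E.2 The slope at zero

Let $N$ be the number of tokens that steps 1 and 2 would use without the cutoff, and put $\tau=\gamma^2N$. Let $X$ be the conditional mean of $\xi(1+\nu_W\chi)$ after these steps.

When a fair bit is sent repeatedly, its posterior mean given received sum $k$ is $\tanh(ak)$. Thus $X=0$ if step 2 is skipped, and otherwise
$$X=\pm\big(1+\nu_W\tanh(aK_1)\big)\tanh(aK_2).$$
The sum of a reporter's leaf votes has conditional mean $\gamma T$ given that reporter's tokens. The score identity therefore gives
$$\Gamma'(0)\ge\gamma F_W\,\mathbb E\big[\,|X+\gamma R_{W-N}|\,\mathbf 1_{\{\tau\le1/2\}}\big],\tag{14}$$
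where the walk $R$ is independent of $(X,N)$. Note that $\tau\le1/2$ implies $N\le W/2$.

Let $J(t,x)=\mathbb E|x+\sqrt{\lambda-t}\,G|$, with $G$ standard normal. By the central limit theorem in Wasserstein distance,
$$\mathbb E|x+\gamma R_{W-n}|=J(\gamma^2n,x)+o(1),$$
uniformly in $x$ and in $n\le W/2$.

Now use $\mathbb E|x+G|=\sqrt{2/\pi}\,(1+x^2/2-x^4/24+O(x^6))$. For $|x|\le1$ and $t\ge0$, it yields
$$J(t,x)\mathbf 1_{\{t\le1/2\}}\ge\sqrt{\frac{2\lambda}\pi}\Big(1+\frac{x^2-t}{2\lambda}-\frac{x^4-6x^2t+3t^2}{24\lambda^2}\Big)-C(x^6+t^3),\tag{15}$$
with $C$ an absolute constant. For $t>1/2$ the left side is read as zero, and the inequality holds once $C$ is large.

### E.3 Moments of the two tests

We first let $W\to\infty$ with $z$ fixed. All $O(\cdot)$ constants are absolute.

The posterior mean of $\chi$ is a martingale that ends at approximately $-r/40$ or $r$. So step 2 occurs with limiting probability $1/41$.

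In either test, let $N'$ be the duration, $k$ the final sum and $M=\tanh(ak)$. Multiplied by the transmitted bit, the running sum has drift $\gamma$. Wald's identity gives $\gamma\,\mathbb EN'=\mathbb E[k\tanh(ak)]$, that is,
$$\gamma^2\,\mathbb EN'=(\gamma/a)\,\mathbb E[M\operatorname{artanh}M].$$
Since $\gamma/a\to1$, in the limit we obtain
$$41\,\mathbb EX^2=(1+\nu r)^2z^2=z^2+2\nu^2z^4+O(z^6),$$
$$41\,\mathbb E\tau=r\operatorname{artanh}r+r\operatorname{artanh}\frac r{40}+z\operatorname{artanh}z=z^2+\Big(\frac{41}{40}\nu^2+\frac13\Big)z^4+O(z^6).$$
Therefore
$$\mathbb E[X^2-\tau]=\frac{z^4}{41}\Big(\frac{39}{40}\nu^2-\frac13\Big)+O(z^6).\tag{16}$$

For the higher moments, a token string of length $n$ with sum $k$ has probability $2^{-n}(1-\gamma^2)^{n/2}\cosh(ak)$. So each moment of the exit time from $(-K,K)$ is at most $\cosh(aK)$ times its value for simple random walk. For that walk, the second moment is $(5K^4-2K^2)/3$ and the third is $O(K^6)$.

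Write $\tau=\tau_1+\tau_2$ for the two steps. Step 1 ends no later than the exit from $(-K_1,K_1)$. Hence, in the limit superior,
$$\|\tau_1\|_3=O(z^4),\qquad\|\tau_2\|_3=O(z^2),\qquad41\,\mathbb E\tau_2^2\le\tfrac53z^4+O(z^6).$$
Also $41\,\mathbb E\tau_2=z^2+O(z^4)$, and $X^2=z^2+O(z^4)$ when step 2 occurs. It follows that
$$\mathbb E[X^4-6X^2\tau+3\tau^2]\le\frac{1-6+5}{41}z^4+O(z^6)=O(z^6),\qquad\mathbb E[X^6+\tau^3]=O(z^6).\tag{17}$$

### E.4 Amplification

Combine (13)–(17) with $\gamma F_W\to\sqrt{2\lambda/\pi}$. There are absolute constants $c_1,C_1>0$ such that, for small $z$ and every $\lambda\in[1,2]$,
$$\liminf_{W\to\infty}\Gamma'(0)\ge\frac{2\lambda}\pi\big(1+c_1z^4-C_1z^6\big).$$
Fix $z$ so that the bracket exceeds $1$. Then fix $\lambda\in[1,\pi/2)$ so that the right side exceeds $1$.

For every large odd $W$, there are now $\eta,\mu_*>0$ with $\Gamma(\mu)\ge(1+\eta)\mu$ on $[0,\mu_*]$. Use independent copies of the gadget as the leaves of the next gadget, and repeat. Any positive leaf bias is raised to at least $\mu_*$ after finitely many levels.

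Finally, put $\delta=(\pi/2-\lambda)/2$. If $W$ is large and $W\gamma^2\ge\pi/2-\delta$, let $W'$ be the odd member of $\{W-1,W\}$. Then $W'\gamma^2\ge\lambda$. Agents can add independent flips to lower the fidelity to $\sqrt{\lambda/W'}$ and run the protocol with window $W'$. ∎
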